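# The metric nearness problem on $n$ points is as hard as linear programming with nearly $n^{2}$ nonzeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_p$ norm based metric nearness problem asks for the matrix closest to given dissimilarities among those obeying all triangle inequalities. Its constraints are fixed, sparse and highly symmetric, and specialized solvers try to profit from this. We show that the problem nevertheless contains arbitrary linear programs that are almost as large as the data matrix. A linear feasibility problem of size $s$ is transformed, in nearly linear time, into an instance on $O(\sqrt{s\log s})$ points with unit weights and dissimilarities in $\{1,2,3\}$. One instance serves for all $1\le p<\infty$, and the loss of accuracy is polynomial. For $p=1$ the dissimilarities can be taken in $\{0,1\}$, which is the standard relaxation of unweighted correlation clustering.

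Consequently, a high accuracy solver with running time $n^{4-\delta}$ would solve every sparse linear program in subquadratic time, and the $\ell_1$ and $\ell_2$ problems are P-complete. The underlying theorem states that every rational polytope of size $s$ is a copy of the set of fractional triangle decompositions of a graph with $O(\sqrt{s\log s})$ vertices. This number of vertices is optimal up to a constant factor.

## 1. Introduction

Dissimilarities obtained from measurements often violate the triangle inequality, while many methods for clustering and indexing rely on it. Let $\mathcal M_n$ be the cone of distance matrices, that is, of symmetric zero-diagonal matrices $X=(x_{ij})$ of order $n$ with $x_{ij}\le x_{ik}+x_{jk}$ for all distinct $i,j,k$. For a dissimilarity matrix $\widetilde X$, the metric nearness problem with unit weights is

$$
\min_{X\in\mathcal M_n}\ \|X-\widetilde X\|_p,\qquad \|Y\|_p:=\Big(\sum_{i<j}|y_{ij}|^p\Big)^{1/p}. \tag{1.1}
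$$

If $p=1$ and $\widetilde X$ is a $0/1$ matrix, then (1.1) is the standard linear programming relaxation of unweighted correlation clustering [4, 23].

Several algorithms have been designed for this problem. Brickell et al. [3] developed triangle fixing methods and related the decrease-only variant to all-pairs shortest paths. Veldt et al. [23] used Dykstra's projection method, Ruggles et al. [19] parallelized it, and Sonthalia and Gilbert [21] combined projections with an active set. Tang, Jiang and Wang [22] joined delayed constraint generation to a semismooth Newton based augmented Lagrangian method, and solved instances with $10^{13}$ constraints in a few outer iterations. Accurate solutions also have theoretical uses. Fan [9] proved that every exact $\ell_1$ optimum changes at most $6.174$ times as many entries as necessary.

These successes raise a basic question. One pass over the constraints costs $O(n^3)$ operations, and for polynomially bounded integers feasibility can now be checked even faster [1]. Does the structure of $\mathcal M_n$ allow (1.1) to be solved to high accuracy at the price of polylogarithmically many passes?

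For other structured problems, such questions have been approached by reductions from general linear programming. Itai [13] treated two-commodity flow, and Ding, Kyng and Zhang [7] made his reduction nearly linear and stable. De Loera and Onn [5] represented all rational polytopes as three-way transportation polytopes. Průša and Werner [17, 18] gave linear or nearly linear reductions to several relaxations of NP-hard problems. These constructions spend new vertices, or new indices, on every coefficient of the program. A reduction of that kind cannot answer our question. It would turn a program with $N$ nonzeros into an instance with at least $N$ points, on which a single pass already costs more than solving the program directly. One has to store the program in the *pairs* of about $\sqrt N$ points. The obstacle is that all $\Theta(n^3)$ triangle inequalities among these pairs are then imposed, whether they are wanted or not.

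In this paper we overcome this obstacle and obtain three results.

Firstly, every rational polytope of size $s$ is affinely isomorphic to the set of fractional triangle decompositions of a tripartite graph with $O(\sqrt{s\log s})$ vertices (Theorem 3.4), and this order is optimal (Proposition 3.5). The main tool is a folding procedure. It identifies the vertices of a sparse graph until the graph is dense, and the Fenchel–Young inequality shows that no decomposition can use a triangle created in the process.

Secondly, linear feasibility reduces to (1.1) on the same number of points, with data in $\{1,2,3\}$ for every finite $p$ (Theorem 4.1) and with data in $\{0,1\}$ for $p=1$ (Theorem 4.2).

Thirdly, a high accuracy algorithm with running time $n^{\alpha}$ for either class solves linear programs with $N$ nonzeros in time $N^{\alpha/2}$, up to logarithmic factors (Theorem 5.1). A positive answer to the question above would thus give time $N^{3/2}$ for linear programming. For comparison, the recent solver of Jiang, Kyng and Zöcklein [14] takes time $N^{\omega+o(1)}$ on programs with $\Theta(N)$ variables, where $\omega\ge2$ is the matrix multiplication exponent. Even for sparse linear equations we know of no bound better than the quadratic one of Kelner [15]. Theorem 5.1 is a reduction, not an unconditional lower bound on running time, and its absolute constants are very large.

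Section 2 collects two standard tools. Section 3 presents the folding procedure and the graph construction. Section 4 transfers the construction to the metric nearness problem, and Section 5 draws the consequences for algorithms. Section 6 concludes the paper.

### 1.1. Additional notations

We write $\mathbf 1$ for a vector of ones, $B_i$ for the $i$th row of a matrix $B$, and $\|\cdot\|$ for the Euclidean norm. If $\xi$ is a vector indexed by edges and $U$ is an edge set or a subgraph, then $\xi(U)$ is the sum of $\xi_e$ over the edges of $U$. The letter $c$ denotes a positive absolute constant, which may change between occurrences. The notation $\widetilde O(s)$ stands for $O(s\log^{O(1)}s)$. Running times count arithmetic operations.

## 2. Preliminaries

Throughout the paper we consider

$$
Q=\{z\in[0,1]^d \mid Bz=b\},\qquad B\in\mathbb Z^{r\times d},\quad b\in\mathbb Z^r,\quad r,d\ge1. \tag{2.1}
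$$

Every rational polytope is affinely isomorphic to such a set. The *size* $s$ of (2.1) is $r+d$ plus the total number of binary digits of the nonzero entries of $B$ and $b$. Let $K_i$ be the least power of two with $K_i\ge 2(1+\|B_i\|_1+|b_i|)$, and put

$$
\gamma:=\min_{z\in[0,1]^d}\ \max_i\ |B_iz-b_i|/K_i .
$$

Thus $Q=\emptyset$ if and only if $\gamma>0$. A vector $\mu\in\mathbb R^r$ is a *certificate* if $\langle\mu,Bz-b\rangle>0$ for all $z\in[0,1]^d$. A certificate proves that $Q$ is empty.

All our graphs are simple and tripartite, with classes $V_0,V_1,V_2$ indexed modulo $3$. A graph is *balanced* if every vertex has equally many neighbours in the two other classes. In that case one third of the edges run between each pair of classes.

Let $E$ be the edge set of a graph $G$, and let $M$ be its edge–triangle incidence matrix. For a vector $\lambda$ indexed by the triangles, $(M\lambda)_e$ is the *load* of the edge $e$. The set of fractional triangle decompositions is

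$$
\Lambda(G):=\{\lambda\ge0\mid M\lambda=\mathbf 1\}.
$$

A vector $\xi\in\mathbb R^E$ is *admissible* if $\xi(T)\ge0$ for every triangle $T$. Linear programming duality gives

$$
\min_{\lambda\ge0}\|M\lambda-\mathbf 1\|_1=\max\{-\xi(E)\mid \xi\text{ admissible},\ \|\xi\|_\infty\le1\}. \tag{2.2}
$$

We first bring (2.1) to a normal form. Similar forms appear in [17, 18], and the tree used below is that of Knuth and Yao [16]. A *literal* is a variable $v$ or its complement $\bar v=1-v$.

**Proposition 2.1.** *In time $\widetilde O(s)$ one can construct a system of $O(s)$ equations in $O(s)$ variables, including $z_1,\dots,z_d$, with the following properties. Each equation states that a sum of at most three literals equals $1$. Each variable occurs at most three times, counted with multiplicity. There are $r$ distinguished equations, called outputs, such that:*

*(a) For each $z\in\mathbb R^d$ the other equations have a unique solution. It is affine in $z$, and it lies in the unit cube if $z$ does. At this solution the left-hand side of the $i$th output is $1+2(B_iz-b_i)/K_i$.*

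*(b) If a point of the unit cube satisfies every equation up to an error $\theta$, then $\gamma=O(s\theta)$.*

*Proof.* Let $l_{ij}=z_j$ if $B_{ij}>0$, and $l_{ij}=\bar z_j$ otherwise. The integers

$$
K_i'=\frac{K_i}2-b_i-\sum_{j:B_{ij}<0}|B_{ij}|,\qquad K_i''=\frac{K_i}2+b_i-\sum_{j:B_{ij}>0}B_{ij}
$$

are positive, and

$$
\frac12+\frac{B_iz-b_i}{K_i}=\frac1{K_i}\Big(\sum_j|B_{ij}|\,l_{ij}+K_i'\cdot1+K_i''\cdot0\Big) \tag{2.3}
$$

is a convex combination. Split the weights $|B_{ij}|,K_i',K_i''$ into powers of two according to their binary expansions. The weights sum to $K_i$, so the least weight occurs at least twice as long as there is more than one term. Replace two such terms by their average, with doubled weight, and repeat. This expresses (2.3) as a binary tree of averages. The $r$ trees have $O(s)$ nodes in total.

We give each leaf its own variable. Copies of $z_j=z_j^0$ are produced by a chain of equations $\bar z_j^{\,t-1}+z_j^t=1$. A constant is the literal $o$ or $\bar o$ of a new variable with the equation $o=1$. The average $v$ of two literals $l_1,l_2$ is defined by

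$$
h_1+h_1+\bar l_1=1,\qquad h_2+h_2+\bar l_2=1,\qquad h_1+h_2+\bar v=1,
$$

where $h_1,h_2$ are new variables. For the root $v$ of the $i$th tree, the output is $v+v=1$. The bound on occurrences and (a) follow by inspection.

For (b), compare the given point with the solution in (a) for the same $z$. The error in a copy, a constant or an average exceeds the largest error in its inputs by at most $2\theta$. Hence all errors are $O(s\theta)$, and the outputs give the claim. ∎

The second tool is the routing theorem of Beneš [2]. A *shift* of a binary word $w_1\dots w_D$ is a word $w_2\dots w_D\,\epsilon$ with $\epsilon\in\{0,1\}$.

**Proposition 2.2.** *For each permutation $\pi$ of $\{0,1\}^D$ one can compute, in time $\widetilde O(2^D)$, permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_{2D}=\pi$ with the following property. For all $w$ and all $0\le t<D$, the word $\pi_{t+1}(w)$ is a shift of $\pi_t(w)$, and $\pi_{2D-t-1}(w)$ is a shift of $\pi_{2D-t}(w)$.*

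*Proof.* Suppose that $\pi_t$ and $\pi_{2D-t}$ are defined. Match two words if their images under $\pi_t$ differ only in the first letter, and do the same for $\pi_{2D-t}$. The union of these two perfect matchings has a proper colouring $\epsilon(w)\in\{0,1\}$. Shift both $\pi_t(w)$ and $\pi_{2D-t}(w)$ by appending $\epsilon(w)$. This gives two permutations. After $D$ steps only appended letters remain, so the two definitions of $\pi_D$ agree. ∎

## 3. A folding based reduction to triangle decompositions

In this section we encode (2.1) in a graph $H$ of bounded degree, and then fold $H$ into a dense graph $G$ with the same edges.

### 3.1. The sparse graph

Triangulated surfaces were used as variables by Holyer [12]. Joining them to equations by tubes is an idea of Ding et al. [6], who used it for linear equations on simplicial complexes.

A *loop* is a closed walk $U=(u_t)_{t\in\mathbb Z_k}$ without repeated edges, where $3\mid k$ and $u_t\in V_t$. A *band* from $U$ to a vertex-disjoint loop $U'=(u'_t)$ of the same length consists of the *cross edges* $u_tu'_{t+1}$ and $u_tu'_{t+2}$. It creates the triangles

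$$
u_t\,u_{t+1}\,u'_{t+2}\quad(\text{forward}),\qquad u_t\,u'_{t+1}\,u'_{t+2}\quad(\text{backward}).
$$

A *tube* from $U$ to $U'$ is a sequence of loops $U=U^0,U^1,\dots,U^h=U'$ with $h\ge2$ and with a band from each loop to the next. The intermediate loops are called *rings*, and they are cycles on new vertices. Since every band touches a ring, its cross edges are distinct.

The graph $H$ is built from the system of Proposition 2.1 as follows.

1. For each literal $l$, take a *bouquet* $U_l$ of cycles, each of which is a loop. The cycles share one vertex of $V_0$ and are otherwise disjoint. There is one hexagon for each occurrence of $l$, and there are enough *padding triangles* to make $18$ edges. We regard $U_l$ as a loop of length $18$.
2. For each variable $v$, add a tube with one ring from $U_v$ to $U_{\bar v}$.
3. For each equation $q$, take a new hexagonal loop $Z_q$. Those of the outputs are denoted by $Z_1,\dots,Z_r$.
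4. For each occurrence of a literal $l$ in an equation $q$, add a tube from the corresponding hexagon of $U_l$ to $Z_q$. Its number of rings is arbitrary for now.

**Proposition 3.1.** *The graph $H$ is balanced and has bounded degree. There are an affine map $z\mapsto\lambda(z)$ and triangles $T_1,\dots,T_d$ with $\lambda_{T_j}(z)=z_j$ such that:*

*(a) $\lambda(z)\ge0$ if and only if $z\in[0,1]^d$.*

*(b) The vectors $\lambda(z)$, $z\in\mathbb R^d$, are exactly the real vectors with load $1$ on all edges outside $Z_1,\dots,Z_r$. On each edge of $Z_i$, the load of $\lambda(z)$ is $1+2(B_iz-b_i)/K_i$.*

*(c) Every $\lambda\ge0$ satisfies $\|M\lambda-\mathbf 1\|_1\ge c\gamma/s$.*

*Proof.* Every loop and every band gives each vertex equally many neighbours in the two other classes. Each vertex belongs to boundedly many loops and bands. This proves the first sentence.

We claim that $H$ has only padding, forward and backward triangles. A triangle without a ring vertex lies in a bouquet, so it is a padding triangle. Consider a triangle through a vertex $u$ of a ring $U^j$. No edge joins $U^{j-1}$ to $U^{j+1}$. The other two vertices are therefore among four neighbours of $u$, two on $U^j$ and two on one adjacent loop. These neighbours form four pairs with different classes. Three of the pairs give forward or backward triangles. The fourth consists of the two neighbours on the ring, which are not adjacent. The claim follows.

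We now mark each triangle with a literal. In the tube from $U_v$ to $U_{\bar v}$, forward triangles get $v$ and backward triangles get $\bar v$. Padding triangles of $U_l$ get $\bar l$. In the tube of an occurrence of $l$, forward triangles get $\bar l$ and backward triangles get $l$. The marking has three properties.

- An edge outside the hexagons $Z_q$ lies in exactly two triangles, and their marks are complementary.
- The triangles marked $v$ or $\bar v$ are connected to one another through such edges.
- The marks of the triangles on an edge of $Z_q$ are the literals of $q$, with multiplicity.

Let $\lambda(z)$ give each triangle the value of its mark in the solution of Proposition 2.1(a). The three properties imply (a) and (b).

For (c), let $\eta=\|M\lambda-\mathbf 1\|_1$. For each variable $v$, choose a triangle $T$ marked $v$ and give $v$ the value $\min\{1,\lambda_T\}$. This differs from $\lambda_T$ by at most $\eta$. Summing load errors along a simple chain of triangles shows that every triangle has weight within $2\eta$ of the value of its mark. Thus every equation holds up to $7\eta$, and Proposition 2.1(b) applies. ∎

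### 3.2. The folding procedure

The simplest case explains the idea. Attach a triangle to each pair of integers $(x,y)$ in a square, and name its vertices $x$, $y$ and $x-y$, as in the construction of Ruzsa and Szemerédi [20]. The resulting dense graph has many unintended triangles $(x,y,k)$. They are detected by $(x-y-k)^2$, which is a sum of terms depending on one edge each. To let different pairs $(x,y)$ interact, we need a version of this test that is invariant under changes of coordinates.

Let $\mathbb G$ be the group of maps of $\mathbb R^2\times\mathbb R$ of the form

$$
g(x,\zeta)=(Rx+a,\ \zeta+\langle a',x\rangle+a''), \tag{3.1}
$$

where $R$ is a positive diagonal matrix, $a,a'\in\mathbb R^2$ and $a''\in\mathbb R$. A *site* is a pair $(x,y)\in\mathbb R^2\times\mathbb R^2$, regarded as a position and a slope. The group acts on sites by

$$
g\cdot(x,y)=(Rx+a,\ R^{-1}(y+a')).
$$

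We use three kinds of *objects* in $\mathbb R^2\times\mathbb R$: points $P=(x,\zeta)$, graphs of affine functions $\ell$, and graphs of strictly convex quadratic functions $f$. The sites of the point $(x,\zeta)$ are all pairs $(x,y)$ with $y\in\mathbb R^2$. The sites of a function are the pairs formed by a position and the gradient there. Two objects of different kinds have exactly one common site. Each $g\in\mathbb G$ preserves the kind of an object $O$, and by the chain rule it maps the sites of $O$ onto those of $gO$.

For unordered pairs of objects of different kinds, define

$$
\Phi(P,\ell)=\zeta-\ell(x),\qquad \Phi(\ell,f)=-\min(f-\ell),\qquad \Phi(f,P)=f(x)-\zeta .
$$

The maps (3.1) preserve vertical differences, so $\Phi$ is invariant under $\mathbb G$. The sum of the three terms is the Fenchel–Young gap

$$
\Phi(P,\ell)+\Phi(\ell,f)+\Phi(f,P)=(f-\ell)(x)-\min(f-\ell). \tag{3.2}
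$$

Let $\Omega\subset\mathbb Z^2$ be finite. A *$\Delta$-layout* of a tripartite graph $H$ in $\Omega$ assigns a site $\psi(v)=(x(v),y(v))\in\Omega\times\Omega$ to each vertex, and a map $g_{uv}\in\mathbb G$ to each ordered pair of adjacent vertices, subject to three conditions.

- **(L1)** $g_{vu}=g_{uv}^{-1}$ and $g_{uv}\cdot\psi(v)=\psi(u)$.
- **(L2)** $g_{uv}g_{vw}=g_{uw}$ for every triangle $uvw$.
- **(L3)** The maximum degree, the number of vertices at any one site, and the number of distinct maps $g_{uv}$ are all at most $\Delta$.

The next algorithm classifies vertices by their coloured neighbourhoods, a device from the theory of universal graphs of bounded degree (cf. [11]).

> **Algorithm 1 (Folding).** Input a graph $H$ with a $\Delta$-layout.
>
> **Step 1.** Greedily choose labels $\kappa(v)$ so that two distinct vertices have different labels whenever they share a site or are at distance at most $3$ in $H$.
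>
> **Step 2.** Let the *type* $\tau(v)$ consist of the class of $v$, the label $\kappa(v)$, and the set $\{(\kappa(u),g_{vu})\mid u\text{ adjacent to }v\}$.
>
> **Step 3.** Let $O(v)$ be the point $(x(v),0)$ if $v\in V_0$, the function $\langle y(v),\cdot\rangle$ if $v\in V_1$, and the function $\frac12\|\cdot-(x(v)-y(v))\|^2$ if $v\in V_2$.
>
> **Step 4.** Identify vertices that have the same type and the same object. Output the resulting tripartite graph $G$.

Note that $\psi(v)$ is a site of $O(v)$. For an edge $uv$ of $H$, put

$$
\phi_{uv}:=\Phi\big(O(u),\,g_{uv}O(v)\big).
$$

By invariance, this does not depend on the order of $u$ and $v$.

**Theorem 3.2.** *The graph $G$ has at most $C(\Delta)\,|\Omega-\Omega|$ vertices, where $C(\Delta)$ depends only on $\Delta$ and $\Omega-\Omega$ is the set of differences. Moreover:*

*(a) Distinct edges of $H$ remain distinct in $G$, so the two edge sets may be identified.*

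*(b) $\phi(T)=0$ for every triangle of $H$, and $\phi(T)\ge1/2$ for every other triangle of $G$.*

*(c) $\phi(U)=0$ for every loop $U$ of $H$ along which all maps $g_{uv}$ are the identity.*

*Proof.* By (L3), the numbers of labels and of types are bounded in terms of $\Delta$. At most $|\Omega-\Omega|$ objects of each kind occur. This bounds the number of vertices.

(a) Let $uv$ be an edge of $H$. The neighbours of $u$ have distinct labels, so $\tau(u)$ and $\tau(v)$ determine $g_{uv}$. By (L1), $\psi(u)$ is the unique common site of $O(u)$ and $g_{uv}O(v)$. Hence the images of $u$ and $v$ in $G$ determine $\psi(u)$ and $\psi(v)$. A vertex of $H$ is determined by its site and its label, so these images determine $u$ and $v$.

(b) Let $T$ be a triangle of $G$. Its edges come from three edges $uv$, $u'w$ and $v'w'$ of $H$, where $u,u'\in V_0$, $v,v'\in V_1$ and $w,w'\in V_2$, and each primed vertex is identified with the corresponding unprimed one.

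Since $\tau(u)=\tau(u')$, the vertex $u$ has a neighbour $w_1$ with $\kappa(w_1)=\kappa(w)$ and $g_{uw_1}=g_{u'w}$. Similarly, $v$ has a neighbour $w_2$ with $\kappa(w_2)=\kappa(w')=\kappa(w)$ and $g_{vw_2}=g_{v'w'}$. The distance from $w_1$ to $w_2$ is at most $3$, so $w_1=w_2$. Applying (L2) to the triangle $uvw_1$ gives

$$
g_{wu'}\,g_{uv}=g_{w'v'}. \tag{3.3}
$$

Put $P=g_{wu'}O(u)$, $\ell=g_{w'v'}O(v)$ and $f=O(w)=O(w')$. By (3.3) and invariance,

$$
\phi_{uv}=\Phi(P,\ell),\qquad \phi_{v'w'}=\Phi(\ell,f),\qquad \phi_{u'w}=\Phi(f,P).
$$

Since $O(u)=O(u')$, condition (L1) shows that $\psi(w)$ is a site of $P$. Thus $P$ has position $x(w)$. In the same way $\psi(w')$ is a site of $\ell$, and it is also a site of $f$. Hence $f-\ell$, whose Hessian is the identity, attains its minimum at $x(w')$. Now (3.2) yields

$$
\phi(T)=\tfrac12\|x(w)-x(w')\|^2. \tag{3.4}
$$

If $T$ is a triangle of $H$, then $w=w'$ and $\phi(T)=0$.

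Conversely, suppose that $\phi(T)<1/2$. By integrality, $x(w)=x(w')$. As $O(w)=O(w')$, we get $\psi(w)=\psi(w')$, and so $w=w'$. Thus $\psi(w)$ is the common site of $P$ and $\ell$. On the other hand, $\psi(u)$ is the common site of $O(u)$ and $g_{uv}O(v)$, and $g_{wu'}$ maps these objects to $P$ and $\ell$. Therefore

$$
g_{wu'}\cdot\psi(u)=\psi(w)=g_{wu'}\cdot\psi(u').
$$

By (3.3) and (L1), we also have $g_{wv'}\cdot\psi(v)=\psi(w)=g_{wv'}\cdot\psi(v')$. Equal sites and equal labels give $u=u'$ and $v=v'$. So $T$ is a triangle of $H$.

(c) All vertices $u_t$ of $U$ have the same site $(x,y)$. Let $\zeta_t$ be the height of $O(u_t)$ above $x$. In each of the three cases in the definition of $\Phi$, we have $\phi_{u_tu_{t+1}}=\zeta_t-\zeta_{t+1}$. The sum telescopes. ∎

### 3.3. A layout of the sparse graph

It remains to realize arbitrary connections with boundedly many maps from $\mathbb G$. This is possible because a shift of a word halves one number and doubles another, as in the baker's transformation.

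**Proposition 3.3.** *The tube lengths in Section 3.1 can be chosen so that $H$ has $O(s\log s)$ edges and an $O(1)$-layout with $|\Omega-\Omega|=O(\sqrt{s\log s})$. The layout is computable in time $\widetilde O(s)$. It satisfies $\|\phi\|_\infty=O(s)$, $\phi(E)=0$, and $\phi(Z_i)=0$ for all $i$.*

*Proof.* Choose the least $k\ge1$ such that $4^k$ is at least the number of variables and at least the number of equations. Put $D=2k$, $m=2^k$ and $m'=\lceil\sqrt{2D+1}\,\rceil$, and let

$$
\Omega=\{0,\dots,m-1\}\times\{0,\dots,m'-1\}.
$$

Then $|\Omega-\Omega|\le4mm'=O(\sqrt{s\log s})$. Take a path $(i_t,j_t)$, $0\le t\le2D$, with unit steps and distinct points in the grid $\{0,\dots,m'-1\}^2$. For $w\in\{0,1\}^D$, define

$$
I(w)=\sum_{h=1}^k2^{h-1}w_h,\qquad J(w)=\sum_{h=1}^k2^{h-1}w_{D+1-h},
$$

and let $[w,t]$ be the site $\big((I(w),i_t),(J(w),j_t)\big)$. These sites are distinct.

Let $|t'-t|=1$, with $t'$ nearer to $D$ than $t$, and let $w'=w_2\dots w_D\,\epsilon$. Then

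$$
I(w')=\tfrac12\big(I(w)-w_1+mw_{k+1}\big),\qquad J(w')=2J(w)+\epsilon-mw_{k+1}.
$$

Hence $[w,t]$ is sent to $[w',t']$ by the map (3.1) with $R=\mathrm{diag}(\frac12,1)$, $a''=0$ and

$$
a=\Big(\frac{mw_{k+1}-w_1}2,\ i_{t'}-i_t\Big),\qquad a'=\Big(\frac{\epsilon-mw_{k+1}}2,\ j_{t'}-j_t\Big). \tag{3.5}
$$

There are at most $32$ such maps.

Give the variables distinct words $w(v)$, and give the equations distinct words $w(q)$. Place $U_v$, $U_{\bar v}$ and the ring between them at $[w(v),0]$. Place $Z_q$ at $[w(q),2D]$.

Divide the occurrences into nine groups, according to their rank among the occurrences of their variable and their position in their equation. In each group, $w(v)\mapsto w(q)$ is a partial injection. Extend it to a permutation and apply Proposition 2.2. The tube of an occurrence of $v$ or $\bar v$ receives $2D+1$ rings, placed at $[\pi_t(w(v)),t]$ for $0\le t\le2D$. Each site holds at most nine of these rings.

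An edge within one site receives the identity. An edge between two sites receives the map (3.5) of that pair of sites in one direction, and its inverse in the other, as (L1) requires. Condition (L3) holds with an absolute constant. Every triangle occupies at most two sites, so (L2) holds as well.

In all these maps, $R$ and $R^{-1}$ are bounded, $a$ and $a'$ are $O(m)$, and $a''$ is $O(m^2)$. All sites have coordinates $O(m)$. Thus $\|\phi\|_\infty=O(m^2)=O(s)$.

By Theorem 3.2(c), $\phi$ sums to zero on each ring, each cycle of a bouquet and each $Z_q$. The forward triangles of a band partition its cross edges together with the edges of its first loop. By Theorem 3.2(b), $\phi$ therefore sums to zero on the cross edges of each band. This proves $\phi(E)=0$. ∎

### 3.4. The complete reduction

We apply Algorithm 1 to this layout, and obtain the main structural result.

**Theorem 3.4.** *Given (2.1), one can construct in time $\widetilde O(s)$ a balanced tripartite graph $G=(V,E)$ with $O(\sqrt{s\log s})$ vertices, and sets $Z_1,\dots,Z_r$ of six edges each, such that:*

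*(a) The projection onto $d$ of the coordinates maps $\Lambda(G)$ bijectively onto $Q$.*

*(b) If $\xi$ is admissible and $\mu_i=2\xi(Z_i)/K_i$, then $\langle\mu,Bz-b\rangle\ge-\xi(E)$ for all $z\in[0,1]^d$.*

*(c) There is an admissible $\xi$ with $\|\xi\|_\infty\le1$ and $\xi(E)\le-c\gamma/s^2$.*

*Proof.* If $\lambda\in\Lambda(G)$, then $\sum_T\lambda_T\phi(T)=\phi(E)=0$. By Theorem 3.2(b), $\lambda$ is supported on the triangles of $H$. So (a) follows from Proposition 3.1(a),(b).

For (b), the same proposition gives

$$
0\le\sum_T\lambda_T(z)\,\xi(T)=\xi(E)+\langle\mu,Bz-b\rangle .
$$

For (c), apply (2.2) and Proposition 3.1(c) to $H$. This gives a vector $\xi^0$, admissible for $H$, with $\|\xi^0\|_\infty\le1$ and $\xi^0(E)\le-c\gamma/s$. By Theorem 3.2(b), $\xi^0+6\phi$ is admissible for $G$, and it has the same total sum. Divide it by $1+6\|\phi\|_\infty=O(s)$. ∎

**Proposition 3.5.** *Any construction with property (a) needs $\Omega(\sqrt{s\log s})$ vertices in the worst case.*

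*Proof.* Take $d=2h$ and the equations $z_{h+i}=\sum_{j\in J_i}z_j$ for $1\le i\le h$, where each $J_i$ is an $8$-element subset of $\{1,\dots,h\}$. These systems have size $12h$ and define at least $(h/8)^{8h}$ different polytopes. There are at most $2^{n^2}n^{6h}$ graphs on $n$ vertices with a list of $2h$ triangles. If some $n\le h$ suffices for all these systems, it follows that $n^2\ge2h\log_2h-24h$. ∎

## 4. Theoretical results for the metric nearness problem

Let $G$ be the graph of Theorem 3.4. Put $\sigma_e=-1$ on the edges between $V_0$ and $V_2$, $\sigma_e=1$ on the other edges, and $\sigma_e=0$ on nonadjacent pairs. Since $G$ is balanced, $\sigma(E)=|E|/3$. For a matrix $X$ whose index set contains $V$, define

$$
\xi^X_e:=\sigma_ex_e\quad(e\in E),\qquad \mu_i(X):=2\xi^X(Z_i)/K_i .
$$

For a triangle $T$ of $G$, the condition $\xi^X(T)\ge0$ is a triangle inequality. Hence $\xi^X$ is admissible for every distance matrix $X$, and Theorem 3.4(b) gives

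$$
\langle\mu(X),Bz-b\rangle\ge-\xi^X(E)\qquad\text{for all }z\in[0,1]^d. \tag{4.1}
$$

### 4.1. The $\ell_p$ norm based problem with three data values

Let $n=|V|$. For all pairs $e$ of distinct points, put

$$
\tilde x_e=2-\sigma_e\in\{1,2,3\},\qquad \bar x_e=2-\tfrac23\sigma_e\in\{\tfrac43,2,\tfrac83\}.
$$

The matrix $\overline X=(\bar x_e)$ is a distance matrix. Its tight inequalities have the form $\frac83=\frac43+\frac43$, so they are exactly the inequalities $\xi^X(T)\ge0$. All others have slack at least $2/3$. Moreover, $\xi^{\overline X}(E)=0$ and

$$
\|\overline X-\widetilde X\|_p=\rho_p:=\tfrac13|E|^{1/p}.
$$

**Theorem 4.1.** *For every $1\le p<\infty$, this instance of (1.1) has the following properties.*

*(a) If $X\in\mathcal M_n$ and $\|X-\widetilde X\|_p<\rho_p$, then $\mu(X)$ is a certificate.*

*(b) If $Q\ne\emptyset$, then the optimal value is $\rho_p$, and the set of Lagrange multipliers is affinely isomorphic to $Q$.*

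*(c) If $Q=\emptyset$, then the optimal value is at most $\big(1-c\gamma^2/(ps^8)\big)\rho_p$.*

*Proof.* We have $\overline X-\widetilde X=\sigma/3$ and $\xi^{\overline X}(E)=0$. Hölder's inequality therefore gives

$$
\|X-\widetilde X\|_p\ \ge\ |E|^{1/p-1}\sum_{e\in E}\sigma_e(x_e-\tilde x_e)=\rho_p+|E|^{1/p-1}\xi^X(E).
$$

Under the hypothesis of (a), it follows that $\xi^X(E)<0$, and (4.1) proves (a).

If $Q\ne\emptyset$, there is no certificate, so $\overline X$ is optimal. By complementarity, a multiplier $\lambda\ge0$ is supported on the inequalities $\xi^X(T)\ge0$. Every subgradient of the objective at $\overline X$ equals $|E|^{1/p-1}\sigma$ on $E$, and one subgradient vanishes outside $E$. Thus stationarity is equivalent to $M\lambda=|E|^{1/p-1}\mathbf 1$. The multiplier set is $|E|^{1/p-1}\Lambda(G)$, which proves (b).

For (c), take $\xi$ from Theorem 3.4(c), extended by zero, and put $\beta=-\xi(E)/|E|$. Then $c\gamma/s^4\le\beta\le1$. Let $t=\beta/(2p)$ and $x_e=\bar x_e+t\sigma_e\xi_e/3$. The tight inequalities remain valid because $\xi$ is admissible. The others remain valid because each entry moves by at most $1/6$. Using $(1+u)^p\le e^{pu}\le1+pu+p^2u^2$ for $|pu|\le1$, we obtain

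$$
\frac{\|X-\widetilde X\|_p^p}{\rho_p^p}=\frac1{|E|}\sum_{e\in E}(1+t\xi_e)^p\le1-pt\beta+p^2t^2=1-\frac{\beta^2}4 .
$$

Finally, $(1-\beta^2/4)^{1/p}\le1-\beta^2/(4p)$. ∎

### 4.2. The $\ell_1$ norm based problem with binary data

With binary data and unit weights, no pair is neutral. We cancel the effect of the nonadjacent pairs by adding three large groups of points. A related completion, which replaces every vertex by a clique, is used in [10]. We enlarge only three auxiliary points, so that the order of $n$ is preserved.

**Theorem 4.2.** *In time $\widetilde O(s)$ one can construct a $0/1$ dissimilarity matrix $\widetilde X$ of order $n=O(\sqrt{s\log s})$, on a set containing $V$, such that for $p=1$:*

*(a) Every $X\in\mathcal M_n$ satisfies $\|X-\widetilde X\|_1\ge\|\widetilde X\|_1+\xi^X(E)$. In particular, $\mu(X)$ is a certificate whenever $\|X-\widetilde X\|_1<\|\widetilde X\|_1$.*

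*(b) If $Q\ne\emptyset$, then the zero matrix is optimal.*

*(c) If $Q=\emptyset$, then the optimal value is at most $(1-c\gamma/s^4)\|\widetilde X\|_1$.*

*Proof.* We first adjust parities. If a vertex of $G$ has an even number of neighbours in each other class, attach to it a triangle with two new vertices. All these numbers are then odd, so the three class sizes have the same parity. If the sizes are even, add one disjoint triangle. In the resulting balanced graph $G'=(V',E')$, every vertex has an even number of non-neighbours in each class, not counting itself. The only new triangles are the added ones. We extend $\sigma$ and $\xi^X$ to $G'$ by the same rules as before.

Next we define signs $\hat\sigma\in\{\pm1\}$ on all pairs, starting with $\hat\sigma=\sigma$ on $E'$. Let $w_1,w_2,w_3$ be three auxiliary symbols. Each nonadjacent pair $uv$ of $V'$ receives a sign and a linear form, as follows.

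| position of the pair | $\hat\sigma_{uv}$ | form |
|---|---|---|
| $u,v\in V_0\cup V_1$ | $-1$ | $x_{uw_1}+x_{vw_1}-x_{uv}$ |
| $u\in V_1\cup V_2,\ v\in V_2$ | $-1$ | $x_{uw_2}+x_{vw_2}-x_{uv}$ |
| $u\in V_0,\ v\in V_2$ | $+1$ | $x_{uv}+x_{vw_3}-x_{uw_3}$ |

Each form is nonnegative on distance matrices. The sum of the forms is

$$
S=\sum_{\{u,v\}\subseteq V',\ uv\notin E'}\hat\sigma_{uv}x_{uv}+\sum_{j=1}^3\sum_{u\in V'}k_{uj}\,x_{uw_j}.
$$

By the parity adjustment, all $k_{uj}$ are even. Also $|k_{uj}|\le|V'|$.

Put $Y_1=V'$. For $j=1,2,3$, add a set $W_j$ of $2|Y_j|$ new points, and let $Y_{j+1}=Y_j\cup W_j$. Give the pairs inside $W_j$ the sign $+1$. For each $u\in Y_j$, choose the signs towards $W_j$ so that

$$
\sum_{w\in W_j}\hat\sigma_{uw}=k_{uj},
$$

where $k_{uj}:=0$ for $u\notin V'$. This is possible because $k_{uj}$ and $|W_j|$ are even and $|k_{uj}|\le|W_j|$. There are now $n=27|V'|$ points. Let $\tilde x_e=(1-\hat\sigma_e)/2$. Then

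$$
\|X-\widetilde X\|_1\ge\|\widetilde X\|_1+\sum_e\hat\sigma_ex_e, \tag{4.2}
$$

with equality if all entries of $X$ lie in $[0,1]$.

Let $X\in\mathcal M_n$, and choose $w_j\in W_j$ to minimize $\sum_{w\in W_j}x_{ww_j}$. By averaging, this minimum is at most $|Y_j|^{-1}\sum_{\{w,w'\}\subseteq W_j}x_{ww'}$. For each $u\in Y_j$, the triangle inequality gives

$$
\sum_{w\in W_j}\hat\sigma_{uw}x_{uw}\ge k_{uj}\,x_{uw_j}-\sum_{w\in W_j}x_{ww_j}.
$$

When we sum over $u\in Y_j$, the subtracted terms are covered by the pairs inside $W_j$. Hence

$$
\sum_e\hat\sigma_ex_e\ \ge\ \xi^X(E')+S\ \ge\ \xi^X(E).
$$

The last step uses that $E'\setminus E$ is an edge-disjoint union of triangles. Together with (4.1) and (4.2), this proves (a) and (b).

For (c), take $\xi$ from Theorem 3.4(c), extended by zero. On the pairs of $V'$, put $x_e=6-2\sigma_e+\sigma_e\xi_e/2$. Before the perturbation by $\xi$, the tight inequalities are those of the triangles of $G'$, and the others have slack at least $2$. So this is a distance matrix on $V'$. Its entries equal $6$ within a class, lie in $[3,6]$ between $V_1$ and another class, and lie in $[6,9]$ between $V_0$ and $V_2$.

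Extend it by distance $0$ inside each $W_j$, distance $6$ between different sets $W_j$, and the following values.

| | $V_0$ | $V_1$ | $V_2$ |
|---|---|---|---|
| $W_1$ | 3 | 3 | 6 |
| $W_2$ | 6 | 3 | 3 |
| $W_3$ | 9 | 6 | 3 |

In every row, the range just stated for a pair of classes lies between the absolute difference and the sum of the corresponding entries. In every column, any two entries have absolute difference at most $6$ and sum at least $6$. Hence $X\in\mathcal M_n$.

Every form in $S$ vanishes at $X$, so $\sum_e\hat\sigma_ex_e=\xi^X(E')=\xi(E)/2$. By the equality case of (4.2), the matrix $X/9$ has objective value $\|\widetilde X\|_1+\xi(E)/18$. Since $\|\widetilde X\|_1=O(s^2)$, statement (c) follows. ∎

### 4.3. The faces of the metric cone

Theorem 4.1(b) shows that the dual solution sets of (1.1) are arbitrary rational polytopes. There is a primal counterpart.

**Theorem 4.3.** *Let $b=0$ and $n=|V|=O(\sqrt{s\log s})$. The linear map $X\mapsto\mu(X)$ sends a face of $\mathcal M_n$ onto the cone $\{\mu\mid B^T\mu\ge0\}$.*

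*Proof.* Taking $z=0$ in (4.1) shows that $\xi^X(E)\ge0$ on $\mathcal M_n$. Let $F$ be the face on which equality holds. For $X\in F$, taking unit vectors in (4.1) gives $B^T\mu(X)\ge0$.

Conversely, let $B^T\mu\ge0$. Choose an edge $e_i$ of each $Z_i$, and let $M$ be the incidence matrix of $H$. By Proposition 3.1(b), the affine function

$$
\lambda\mapsto\sum_j(B^T\mu)_j\lambda_{T_j}-\sum_i\tfrac12K_i\mu_i\big((M\lambda)_{e_i}-1\big)
$$

vanishes on the nonempty affine space defined by $(M\lambda)_e=1$ for all $e\notin\bigcup_iZ_i$. It is therefore a linear combination of the corresponding functions $(M\lambda)_e-1$. So there is a vector $\xi$ with $\xi(Z_i)=K_i\mu_i/2$ such that

$$
\langle\xi,M\lambda-\mathbf 1\rangle=\sum_j(B^T\mu)_j\lambda_{T_j}\qquad\text{for all }\lambda .
$$

Comparing coefficients shows that $\xi(E)=0$ and that $\xi$ is admissible for $H$. Adding a large multiple of $\phi$ makes it admissible for $G$, without changing $\xi(E)$ or $\xi(Z_i)$. For large $t$, the entries $x_e=t\bar x_e+\sigma_e\xi_e$ then form a distance matrix. Since $\xi^{\overline X}$ sums to zero on $E$ and on every loop, we have $X\in F$ and $\mu(X)=\mu$. ∎

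## 5. The computational consequences

In this section, a *solver* receives $\widetilde X$ and $\varepsilon\in(0,1)$. It returns a matrix in $\mathcal M_n$ whose objective value is at most $1+\varepsilon$ times the optimum.

**Theorem 5.1.** *Fix $1\le p<\infty$ and $\alpha\ge2$. Suppose that (1.1) with data in $\{1,2,3\}$ has a solver with running time $n^\alpha\log^{O(1)}(n/\varepsilon)$. Let $Ay\le f$ be an integer system with at most $N$ rows, columns and nonzeros. Assume that its entries are bounded in absolute value by a given $U\ge2$, and that it has a solution with $\|y\|_1\le U$. Then, for $0<\delta<1$, a vector $y$ with $Ay\le f+\delta\mathbf 1$ can be found in time*

$$
N^{\alpha/2}\log^{O(1)}(NU/\delta).
$$

*The same conclusion holds if the solver handles only $p=1$ and data in $\{0,1\}$.*

*Proof.* Let $h=\lceil1/\delta\rceil$ and

$$
L=\begin{pmatrix}-hA&hf+\mathbf 1\\0&1\end{pmatrix}.
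$$

If $\nu=(y,y_0)$ satisfies $L\nu>0$, then $y_0>0$, and $y/y_0$ is a vector of the required kind. The promised solution $y^*$ gives $\nu^*=(y^*,1)$ with $L\nu^*\ge\mathbf 1$.

We apply the reduction to the system $L^Tz=0$, $\langle\mathbf 1,z\rangle=1$. Its size is $s=O(N\log(U/\delta))$. If a point $z$ of the unit cube satisfies every equation up to $\theta$, then

$$
1-\theta\le\langle\mathbf 1,z\rangle\le\langle\nu^*,L^Tz\rangle\le(U+1)\theta .
$$

Thus $\theta\ge1/(U+2)$. Since $K_i=O(NUh)$, we obtain $\gamma\ge c\delta/(NU^2)$.

By Theorem 4.1(c) or 4.2(c), one call of the solver with $\log(1/\varepsilon)=O(\log(NU/\delta))$ returns a matrix $X$ with objective value below $\rho_p$ or $\|\widetilde X\|_1$, respectively. So $\mu(X)$ is a certificate. Let $\nu$ be its part belonging to the equations $L^Tz=0$. Evaluating the certificate at the unit vectors $z$ gives $L\nu>0$. The running time follows from $n=O(\sqrt{s\log s})$. ∎

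**Remark 5.2.** Solvers with a feasibility tolerance are covered too. If every triangle inequality is violated by at most $\varepsilon$, adding $\varepsilon$ to all off-diagonal entries restores feasibility at a cost of at most $n^2\varepsilon$.

On the other hand, $p=\infty$ behaves differently, even with positive weights $w_e$. Its optimal value is at most $t$ exactly when the shortest path distances for the lengths $\tilde x_e+t/w_e$ dominate $\tilde x_e-t/w_e$ (cf. [9, Lemma 5]). Bisection therefore solves that problem with $O(n^3)$ operations per bit of accuracy.

The method of [22] starts from the inequalities violated by the data, and adds further ones as needed. The difficulty in Theorem 5.1 persists when this initial choice is already perfect.

**Proposition 5.3.** *There is a dissimilarity matrix $\widetilde X'$ on $V$, with $O(\log s)$ bits per entry, for which statements (a)–(c) of Theorem 4.1 hold and every pair lies in at most three violated triangle inequalities. Moreover, every solution of the reduced problem containing only these inequalities solves (1.1).*

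*Proof.* Let $\Theta=8|E|$ and $\Theta'=6\Theta\lceil1+\|\phi\|_\infty\rceil$. Put

$$
x'_e=\Theta'\bar x_e+\Theta\sigma_e\phi_e,\qquad \widetilde X'=X'-\sigma/3 .
$$

By Theorem 3.2(b), the inequalities $\xi^X(T)\ge0$ for the triangles of $H$ are tight at $X'$. All other triangle inequalities have slack at least $4|E|$. Also $\xi^{X'}(E)=0$. The proof of Theorem 4.1 therefore applies with $X'$ in place of $\overline X$.

A matrix within $\ell_p$ distance $\rho_p$ of $\widetilde X'$ differs from $X'$ by at most $|E|$ in each entry. It thus satisfies all the inequalities that are slack at $X'$. This applies to $\widetilde X'$ itself, whose violated inequalities are exactly those of the triangles of $H$. Each edge lies in at most three of these. It also applies to every solution of the reduced problem, because $X'$ is feasible for that problem. ∎

For $p=1$, such a reduced problem is itself a linear program with $O(n^2)$ nonzeros. So this class of instances is equivalent to sparse linear programming, up to logarithmic factors and one pass over the constraints.

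We end with two consequences for exact computation.

**Proposition 5.4.** *(a) For $p\in\{1,2\}$ and data in $\{1,2,3\}$, and also for $p=1$ and data in $\{0,1\}$, it is P-complete to decide whether the $p$th power of the optimal value of (1.1) is at least a given rational number.*

*(b) The optimal value of the standard relaxation of unweighted correlation clustering on $n$ vertices can have a denominator of size $2^{\Omega(n^2/\log n)}$.*

*Proof.* (a) Linear and convex quadratic programming are in P. For hardness we use the classical encoding of the circuit value problem by a linear program (cf. [8]). Fix the inputs, require the output to be $1$, and write a negation as $g+u=1$. Write a conjunction as $g\le u$, $g\le v$, $g\ge u+v-1$, with slack variables in $[0,1]$. The resulting system (2.1) is feasible exactly when the circuit accepts.

The graph $H$, with one ring per tube, has properties (a)–(c) of Theorem 3.4 without any folding. It can therefore replace $G$ in Sections 4.1 and 4.2. The rows of the system have bounded size, so these constructions use only local replacement and counting, and they run in logarithmic space.

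(b) Apply Theorem 4.2 to the infeasible system

$$
2z_1=1,\qquad 2z_{j+1}=z_j\quad(j<h),\qquad z_h=0 .
$$

Then $n=O(\sqrt{h\log h})$. Truncating entries at $1$ preserves the triangle inequalities, so there is an optimal $X$ with entries in $[0,1]$. For this matrix $|\mu_i(X)|\le6$. Inequality (4.1) at $z_j=2^{-j}$ gives $-\xi^X(E)\le6\cdot2^{-h}$. By Theorem 4.2(a),(c), the optimal value is strictly below the integer $\|\widetilde X\|_1$, and within $6\cdot2^{-h}$ of it. Its denominator is thus at least $2^h/6$. ∎

## 6. Conclusion

We have shown that the triangle inequalities on $n$ points can express arbitrary linear programs of size $\Omega(n^2/\log n)$. This holds with unit weights and three data values for every finite $p$, and with two data values for $p=1$. Any high accuracy solver for these problems with a worst-case exponent below $4$ would give a subquadratic algorithm for sparse linear programming. For $\ell_1$ instances on which constraint generation succeeds at once with $O(n^2)$ constraints, the two problems are equivalent. It remains open whether every $\ell_1$ instance can be reduced to polylogarithmically many linear programs with nearly $n^2$ nonzeros.
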